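\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\PS}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Bounding the Growth of Representation Contexts\\ under O-Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
O-projections simplify a pattern structure, yet they can increase the number of attributes of its representation context. In this paper we ask how large the increase can be when the original context has at most $m$ attributes and these are covered by $k$ chains. This is the case, with $k=2q$, for objects described by $q$ intervals. Threshold projections keep the descriptions that satisfy a monotone constraint and discard the others. For these projections and every fixed $k\ge2$ we show that the worst case is
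$\frac{k}{k-1}\sigma_{k-1}(m/k)^{k-1}+O(m^{k-3/2})$,
where $\sigma_r$ is the central density of a sum of $r$ independent uniform variables on $[0,1]$. For two intervals the main term is $m^3/64$. For arbitrary o-projections the order of growth is the same. The constant is the same for $k\le3$, and in general it is the same up to a factor that tends to $1$ as $k$ grows. The exact constant for arbitrary o-projections with fixed $k\ge4$ is left open.
\end{abstract}

\section{Introduction}

Numerical data are often better described by intervals than by binary attributes. Pattern structures~\cite{GK} make it possible to apply formal concept analysis (FCA)~\cite{GW} directly to such descriptions~\cite{KKND}. A pattern structure can always be translated into a binary table with an isomorphic concept lattice, called its representation context. The number of attributes of the smallest such table measures the cost of the translation.

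Buzmakov, Kuznetsov and Napoli~\cite{BKN} introduced o-projections, which simplify a pattern structure by pruning its semilattice of descriptions. An o-projection never creates a new extent. However, they observed that it can enlarge the representation context, and they gave an example in which three attributes become four. Their examples of o-projections all have one form: a description is kept if it satisfies a monotone constraint, such as a bound on the total length of its intervals, and it is discarded otherwise. We call these \emph{threshold projections}.

If nothing is assumed about the pattern structure, the worst case is known. In the language of lattices, Rodaro~\cite{Rod} proved that $m$ attributes can become $(1+\frac2m+o(\frac1m))\binom{m}{\lfloor m/2\rfloor}$ attributes and no more. The main term goes back to Kleitman~\cite{Kle}, and the lower bound uses a construction of Zhan, Lu and Zhao~\cite{ZLZ}. This worst case has $m$ pairwise incomparable attributes. Numerical data are at the other extreme. If each object is described by $q$ intervals, there may be very many binary attributes, but they lie on only $2q$ chains. \textit{How much can an o-projection enlarge a representation context whose $m$ attributes lie on $k$ chains?} To our knowledge this question has not been considered.

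In this paper we answer it asymptotically for threshold projections. Let $\sigma_r$ be the density at $r/2$ of the sum of $r$ independent random variables uniform on $[0,1]$, and let
\[
c_k=\frac{k}{k-1}\,\sigma_{k-1}.
\]
For every fixed $k\ge2$ the largest possible number of attributes is $(c_k+o(1))(m/k)^{k-1}$. In particular, for descriptions consisting of two intervals, which is the running example of~\cite{BKN}, it is $(1+o(1))m^3/64$.

The unrestricted case suggests a different answer, namely the size of a largest antichain in a product of $k$ equal chains. By the theorem of de Bruijn, Tengbergen and Kruyswijk~\cite{BTK} this is $(\sigma_k+o(1))(m/k)^{k-1}$, and Table~\ref{tab:constants} shows that it is too small. For odd $k$ an asymptotically optimal constraint is a bound on the sum of the coordinates \emph{with the median left out}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
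\begin{tabular}{l|ccccc}
\hline\hline
$k$ & 2 & 3 & 4 & 5 & 6\\
\hline
largest antichain, $\sigma_k$ & $1$ & $\frac34$ & $\frac23$ & $\frac{115}{192}$ & $\frac{11}{20}$\\
worst threshold projection, $c_k$ & $2$ & $\frac32$ & $1$ & $\frac56$ & $\frac{23}{32}$\\
upper bound for all o-projections, $\frac{k}{k-1}$ & $2$ & $\frac32$ & $\frac43$ & $\frac54$ & $\frac65$\\
\hline\hline
\end{tabular}
\caption{Coefficients of $(m/k)^{k-1}$.}
\label{tab:constants}
\end{table}

We also bound the growth under arbitrary o-projections. It has order $m^{k-1}$ for every fixed $k$. Threshold projections are asymptotically the worst of all o-projections for $k=2$, for $k=3$, and in the limit of large $k$. The last result extends the first-order estimate for $m=k$ to all multiples $m$ of $k$, uniformly in $m$. We do not determine the exact constant for arbitrary o-projections when $k\ge4$ is fixed.

Section~\ref{sect:PS} recalls the definitions and reduces the question to products of chains. Section~\ref{sect:threshold} settles it for threshold projections. Section~\ref{sect:general} treats arbitrary o-projections, and the conclusion states what remains open.

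\section{Pattern Structures and Their Projections}\label{sect:PS}

Throughout the paper the set of objects is finite. The semilattice of descriptions is complete, with least element $\bot$ and greatest element $\top$.

\begin{definition}[\cite{GK}]
A pattern structure $\PS=(G,(D,\sqcap),\delta)$ consists of a set $G$ of objects, a meet-semilattice $(D,\sqcap)$ of descriptions with natural order $\sqsubseteq$, and a mapping $\delta:G\to D$.
\end{definition}

For $A\subseteq G$ and $d\in D$ we write
\[
A^\diamond=\bigsqcap_{g\in A}\delta(g),\qquad d^\diamond=\{g\in G\mid d\sqsubseteq\delta(g)\}.
\]
The sets $d^\diamond$ are the \emph{extents} of $\PS$. They include $G$ and are closed under intersection.

\begin{definition}[\cite{BKN}]
An o-projection is a monotone, contractive and idempotent mapping $\psi:D\to D$. The o-projected pattern structure is $\psi(\PS)=(G,(\psi(D),\sqcap_\psi),\psi\circ\delta)$, where $x\sqcap_\psi y=\psi(x\sqcap y)$.
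\end{definition}

A subset of $D$ has the form $\psi(D)$ if and only if it contains $\bot$ and is closed under joins~\cite[Theorem~3]{BKN}. For $d\in\psi(D)$ the conditions $d\sqsubseteq\psi(\delta(g))$ and $d\sqsubseteq\delta(g)$ are equivalent. Hence the extents of $\psi(\PS)$ are the sets $d^\diamond$ with $d\in\psi(D)$.

A subset of an ordered set is an \emph{up-set} if it contains every element that lies above one of its elements.

\begin{definition}
Given an up-set $U\subseteq D$, the threshold projection $\psi_U$ is defined by $\psi_U(d)=d$ for $d\in U$ and $\psi_U(d)=\bot$ for $d\notin U$.
\end{definition}

Clearly $\psi_U$ is an o-projection. The projections in Examples~2--4 and Figure~3 of~\cite{BKN} are of this kind.

\subsection{Running Example}\label{sect:example}

In an \emph{interval pattern structure} with $q$ components~\cite{KKND}, each object is described by a $q$-tuple of bounded closed intervals. The set $D$ consists of all $q$-tuples of closed intervals of the extended real line, together with $\top$. The operation $\sqcap$ takes convex hulls componentwise, so smaller intervals are larger descriptions. Following~\cite{BKN}, the \emph{aggregated size} of a description is the sum of the lengths of its intervals. We take it to be $0$ for $\top$.

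Let us consider the following four objects.
\begin{center}
\begin{tabular}{l|cccc}
\hline\hline
 & $g_1$ & $g_2$ & $g_3$ & $g_4$\\
\hline
first component & $[0,2]$ & $[1,3]$ & $[1,2]$ & $[1,2]$\\
second component & $[1,2]$ & $[1,2]$ & $[0,2]$ & $[1,3]$\\
\hline\hline
\end{tabular}
\end{center}
Each object extends the square $[1,2]\times[1,2]$ on its own side. Thus every set $A$ of objects is an extent, and for $A\ne\emptyset$ the aggregated size of $A^\diamond$ is $2+|A|$.

\subsection{Size and Width of a Representation Context}

An extent is \emph{irreducible} if it differs from $G$ and is not an intersection of strictly larger extents. The columns of the minimal representation context of $\PS$ are exactly the irreducible extents~\cite{GK,GW}. This is all that we need to know about representation contexts.

\begin{definition}
The size of $\PS$, denoted by $\size(\PS)$, is the number of its irreducible extents. The width of $\PS$ is the least number of chains, w.r.t.\ inclusion, that cover its irreducible extents.
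\end{definition}

An interval pattern structure with $q$ components has width at most $2q$. Indeed, every extent is an intersection of extents defined by one bound on one endpoint, and such extents form $2q$ chains.

\begin{example}
The pattern structure of Subsection~\ref{sect:example} has size $4$, since its irreducible extents are the four triples. Let $U$ consist of the descriptions of aggregated size less than $5$. The extents of $\psi_U(\PS)$ are $G$ and the sets of at most two objects, so its size is $6$. Now add to $U$ all descriptions $d\sqsupseteq\left<[0,3];[0,2]\right>$. The triple $\{g_1,g_2,g_3\}$ becomes an extent, while all six pairs stay irreducible. The size is then $7$.
\end{example}

\begin{definition}
For $m\ge k\ge2$, let $F_k(m)$ be the maximum of $\size(\psi(\PS))$ over all pattern structures $\PS$ of size at most $m$ and width at most $k$, and all o-projections $\psi$. Let $T_k(m)$ be the same maximum over threshold projections only.
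\end{definition}

Both functions are nondecreasing in $m$, and $T_k(m)\le F_k(m)$. From now on we put $\mu=m/k+1$.

\subsection{Reduction to Grids}

A \emph{grid} with sides $n_1,\dots,n_k$ is the lattice $Q=\prod_{i=1}^k\{0,\dots,n_i-1\}$ with the componentwise order. The unit vectors are denoted by $e_1,\dots,e_k$. A \emph{line in direction $i$} is a subset of $Q$ obtained by fixing all coordinates but the $i$-th. We call $K\subseteq Q$ \emph{join-closed} if it contains $0$ and is closed under the componentwise maximum $\vee$. By $J(K)$ we denote the set of nonzero elements of $K$ that are not joins of smaller elements of $K$.

\begin{proposition}\label{prop:grid}
Let $m\ge k\ge2$.
\begin{enumerate}
\item Let $\PS$ have size at most $m$ and width at most $k$, and let $\psi$ be an o-projection. Then there are a grid with $k$ sides $n_i\ge2$ of mean $\mu$ and a join-closed subset $K$ of it such that $\size(\psi(\PS))\le|J(K)|$. If $\psi$ is a threshold projection, one can take $K=W\cup\{0\}$ with $W$ an up-set.
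\item Let $K$ be a join-closed subset of a grid with $\sum_{i=1}^k(n_i-1)\le m$. Then $|J(K)|=\size(\psi(\PS))$ for some $\PS$ of size at most $m$ and width at most $k$ and some o-projection $\psi$. If $K=W\cup\{0\}$ with $W$ an up-set, $\psi$ can be chosen to be a threshold projection. If $k=2q$, then $\PS$ can in addition be chosen to be an interval pattern structure with $q$ components.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Partition the irreducible extents into $k$ chains, so that either all chains are nonempty or each has at most one member. Add copies of $G$ until all chains are nonempty and there are $m$ members in total. Write the $i$-th chain as $E_{i,1}\supseteq\dots\supseteq E_{i,n_i-1}$ and put $E_{i,0}=G$. The mapping $E(x)=\bigcap_iE_{i,x_i}$ takes the grid onto the set of extents of $\PS$. It satisfies $E(0)=G$ and $E(x\vee y)=E(x)\cap E(y)$.

Let $K$ be the set of all $x$ such that $E(x)$ is an extent of $\psi(\PS)$. It is join-closed, and $E$ maps it onto the extents of $\psi(\PS)$. Every element of $K$ is a join of elements of $J(K)$. Hence every irreducible extent of $\psi(\PS)$ equals $E(x)$ for some $x\in J(K)$, which gives the inequality.

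If $\psi=\psi_U$, an extent $A$ of $\PS$ has the form $d^\diamond$ with $d\in U$ exactly when $A^\diamond\in U$. The set $W=\{x\mid E(x)^\diamond\in U\}$ is an up-set, and $E$ maps $W\cup\{0\}$ onto the extents of $\psi(\PS)$. The same argument therefore applies to $W\cup\{0\}$.

2. Take $\PS=(Q,(Q,\wedge),\mathrm{id})$ and the o-projection with $\psi(Q)=K$. The mapping $x\mapsto x^\diamond$ is injective and turns joins into intersections. Thus the irreducible extents of $\PS$ correspond to the points $te_i$ with $0<t<n_i$, and those of $\psi(\PS)$ correspond to $J(K)$. If $K=W\cup\{0\}$, then $\psi=\psi_W$.

For $k=2q$ put
\[
\beta(x)=\left<[x_1-n_1,\,n_2-x_2];\ \dots;\ [x_{k-1}-n_{k-1},\,n_k-x_k]\right>.
\]
This is an order embedding that preserves nonempty joins. Let $G$ be $Q$ without its greatest element, and let $\delta=\beta$ on $G$. The extents are exactly the sets $\beta(x)^\diamond=\{g\in G\mid g\ge x\}$ with $x\in Q$, and these are pairwise distinct. We conclude as before, using the o-projection with image $\beta(K)\cup\{\bot\}$. In the threshold case we use $\psi_U$, where $U$ is the up-set of $D$ generated by $\beta(W)$.
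\end{proof}

In particular, $F_{2q}(m)$ and $T_{2q}(m)$ are attained by interval pattern structures with $q$ components. The objects in these structures are described by proper intervals, not by single numbers.

For an up-set $W\subseteq Q$ we define
\[
\partial W=\{x\in W\mid x-e_i\in W\text{ for at most one }i\}.
\]
If two lower covers of $x$ are in $W$, then $x$ is their join. On the other hand, every element of $W$ strictly below $x$ is less than or equal to a lower cover of $x$, and that cover is in $W$. Consequently,
\begin{equation}\label{eq:boundary}
J(W\cup\{0\})=\partial W\setminus\{0\}.
\end{equation}

\section{Growth under Threshold Projections}\label{sect:threshold}

In this section $k$ is fixed, and the constants in $O(\cdot)$ may depend on it.

\begin{theorem}\label{thm:main}
For every fixed $k\ge2$,
\[
T_k(m)=\frac{k}{k-1}\,\sigma_{k-1}\Bigl(\frac mk\Bigr)^{k-1}+O(m^{k-3/2}).
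\]
\end{theorem}

By Proposition~\ref{prop:grid} and Eq.~\eqref{eq:boundary}, we have to maximize $|\partial W|$. We first construct up-sets for which this number is large. For the upper bound we then pass to a continuous problem, show that its worst case is a cube, and solve it on the cube.

\subsection{Construction of Up-Sets}

The next lemma inserts an antichain into an up-set, keeping almost all that has been gained before. It adds two up-sets line by line, an operation also used for staircases of monomial ideals~\cite{Led}.

\begin{lemma}\label{lem:insert}
Let $Q'$ be a grid, $A$ an antichain of $Q'$, and $b\ge1$ an integer. For every up-set $W$ of $Q'\times\{0,\dots,n-1\}$ there is an up-set $W^+$ of $Q'\times\{0,\dots,n+b-1\}$ with
\[
|\partial W^+|\ge|\partial W|+(b-1)|A|.
\]
\end{lemma}

\begin{proof}
Over each $y\in Q'$ the set $W$ consists of the $h(y)$ highest points of the line. This identifies up-sets with monotone functions $h:Q'\to\{0,\dots,n\}$. Let $h_*(y)$ be the maximum of $h$ on the lower covers of $y$, with $h_*(0)=0$.

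Consider the $s$-th highest point over $y$, where $1\le s\le h(y)$. Its lower cover on the same line is in $W$ if and only if $s<h(y)$. Its lower cover over a lower cover $y'$ of $y$ is in $W$ if and only if $s\le h(y')$. Hence the number of points of $\partial W$ over $y$ is
\[
\nu(y)=\begin{cases}
h(y)-h_*(y)&\text{if }h(y)>h_*(y),\\
1&\text{if $h(y)>0$ and $h(y')=h(y)$ for exactly one lower cover $y'$},\\
0&\text{otherwise.}
\end{cases}
\]

Put $h^+(y)=h(y)+b$ if $y\ge a$ for some $a\in A$, and $h^+(y)=h(y)$ otherwise. This monotone function defines $W^+$, with corresponding numbers $\nu^+(y)$. No value $h(y)$ has decreased, and no difference $h(y)-h(y')$ along a cover has decreased. Therefore $\nu^+(y)\ge\nu(y)$ for all $y$. If $y\in A$, the values at the lower covers of $y$ are unchanged, because $A$ is an antichain. So $\nu^+(y)=h(y)-h_*(y)+b\ge\nu(y)+b-1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
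Put $n=\lfloor m/k\rfloor$, $b=\lceil\sqrt n\,\rceil$ and $N=\lfloor n/b\rfloor$. Start with the one-point grid. In round $j=0,\dots,N-1$ apply Lemma~\ref{lem:insert} once in each of the $k$ directions, so that all sides grow from $jb+1$ to $(j+1)b+1$.

At every step of round $j$ the grid $Q'$ contains $\{0,\dots,jb\}^{k-1}$. We take for $A$ a middle layer of this cube, which has $\sigma_{k-1}(jb)^{k-2}+O(n^{k-3})$ points. The final grid satisfies $\sum_i(n_i-1)=kNb\le m$, and the final up-set satisfies
\[
|\partial W|\ge k(b-1)\sum_{j=0}^{N-1}\bigl(\sigma_{k-1}(jb)^{k-2}-O(n^{k-3})\bigr)=c_kn^{k-1}-O(n^{k-3/2}).\qedhere
\]
\end{proof}

\subsection{From Up-Sets to Functions}

Let $B$ be a set of directions. A point of $\partial W$ leaves $W$ under a step down in at least $|B|-1$ of these directions. The following definition is an averaged form of this property.

\begin{definition}
Let $\varphi:\RR^k\to[0,1]$ be Lipschitz and let $\rho:\RR^k\to[0,\infty)$ be bounded and measurable. The pair $(\varphi,\rho)$ is admissible if, almost everywhere,
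\begin{equation}\label{eq:admissible}
\sum_{i\in B}\frac{\partial\varphi}{\partial x_i}\ \ge\ (|B|-1)\,\rho\qquad\text{for all nonempty }B\subseteq\{1,\dots,k\}.
\end{equation}
For positive $a_1,\dots,a_k$, we denote by $u(a_1,\dots,a_k)$ the supremum, over admissible pairs, of the integral of $\rho$ over $\prod_i[0,a_i]$.
\end{definition}

Admissibility is preserved by translations and by permutations of coordinates. The function $u$ is symmetric and nondecreasing in each argument.

\begin{lemma}\label{lem:smooth}
If $W$ is an up-set of the grid with sides $n_1,\dots,n_k$ and $b\ge2$ is an integer, then
\[
|\partial W|\le\Bigl(\frac b{b-1}\Bigr)^ku(n_1+b,\dots,n_k+b).
\]
\end{lemma}

\begin{proof}
Let $\Omega=W+[0,\infty)^k\subseteq\RR^k$, and define
\begin{align*}
\varphi(x)&=b^{-k}\vol\bigl(\Omega\cap(x+[0,b]^k)\bigr),\\
Y(x)&=\{y\in\partial W\mid y+[0,1]^k\subseteq x+(0,b)^k\},\qquad\rho(x)=b^{-k}|Y(x)|.
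\end{align*}
The function $\varphi$ is Lipschitz. Suppose that $x$ has no integer coordinate, and cut the cube $x+[0,b]^k$ into segments parallel to $e_i$. Since $\Omega$ is an up-set, $b^k\,\partial\varphi/\partial x_i$ is the $(k-1)$-dimensional measure of the set of segments that start outside $\Omega$ and end in $\Omega$.

If $y\in Y(x)$ and $y-e_i\notin W$, then all segments through $y+(0,1)^k$ are of this kind, and they have measure $1$. Such a point $y$ is the lowest point of $W$ on its line in direction $i$, so different points $y$ give disjoint sets of segments. Therefore
\[
b^k\frac{\partial\varphi}{\partial x_i}(x)\ge|\{y\in Y(x)\mid y-e_i\notin W\}|.
\]
Summing over $i\in B$ counts each $y\in Y(x)$ at least $|B|-1$ times, which proves~\eqref{eq:admissible}.

Finally, for $y\in\partial W$ the set $\{x\mid y\in Y(x)\}$ is a cube of side $b-1$ inside $\prod_i[-b,n_i]$. Thus the integral of $\rho$ over this box is $|\partial W|\,(b-1)^k/b^k$.
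\end{proof}

\subsection{Chains of Unequal Lengths}

\textit{How should the $m$ attributes be distributed among the $k$ chains?} Equal lengths are the worst case. The proof uses a device familiar from isoperimetric problems: cut the figure in two and reflect the better half.

\begin{lemma}\label{lem:fold}
If $\bar a$ is the mean of $a_1,\dots,a_k$, then $u(a_1,\dots,a_k)\le u(L,\dots,L)$ for every $L>\bar a$.
\end{lemma}

\begin{proof}
Put $c=(a_1+a_2)/2$. We first show that
\begin{equation}\label{eq:fold}
u(a_1,a_2,a_3,\dots,a_k)\le u(c,c,a_3,\dots,a_k).
\end{equation}
Let $(\varphi,\rho)$ be admissible and let $I$ be the integral of $\rho$ over $\prod_i[0,a_i]$. The hyperplane $x_1-x_2=(a_1-a_2)/2$ cuts this box in two. Exchanging the first two coordinates if necessary, we may assume that the part with $x_1-x_2\ge(a_1-a_2)/2$ carries at least $I/2$.

Translate this part, together with $\varphi$ and $\rho$, by $-\frac12(a_1-a_2)e_1$. It then lies in
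\[
\{(x_1,x_2)\mid0\le x_2\le x_1\le c\}\times\prod_{i\ge3}[0,a_i].
\]
Let $S(x)=(\max(x_1,x_2),\min(x_1,x_2),x_3,\dots,x_k)$. The mapping $S$ is Lipschitz, and on each side of the hyperplane $x_1=x_2$ it is a permutation of coordinates. Hence $(\varphi\circ S,\rho\circ S)$ is admissible. The integral of $\rho\circ S$ over $[0,c]^2\times\prod_{i\ge3}[0,a_i]$ is at least $I$, which proves~\eqref{eq:fold}.

Now apply~\eqref{eq:fold} repeatedly to a largest and a smallest side. Each step lowers $\sum_i(a_i-\bar a)^2$ by $\frac12(\max_ia_i-\min_ia_i)^2$, which is at least a fraction $1/(2k)$ of this sum. After finitely many steps all sides are less than $L$.
\end{proof}

\subsection{Chains of Equal Lengths}

For a polytope $P$ of full dimension and an affine function $\gamma$ on it, we write
\[
[P,\gamma]=\lim_{\varepsilon\to0}\frac1{2\varepsilon}\vol\{x\in P\mid|\gamma(x)|\le\varepsilon\}.
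\]
For instance, $[\,[0,t]^r,\ x_1+\dots+x_r-rt/2\,]=\sigma_rt^{r-1}$.

By~\cite{BTK}, a finite product of chains can be partitioned into saturated chains that are symmetric about the middle rank. In particular, their number is the size of a middle layer. We use this theorem in the following continuous form. For continuous chain decompositions of polytopes in general, see~\cite{DST}.

\begin{lemma}\label{lem:sperner}
Let $R=\prod_{j=1}^r[-\ell_j,\ell_j]$ with all $\ell_j>0$. Let $\varphi:R\to[0,1]$ be continuously differentiable and let $\rho\ge0$ be continuous. If $\partial\varphi/\partial z_j\ge\rho$ on $R$ for every $j$, then
\[
\int_R\rho\le[R,\,z_1+\dots+z_r].
\]
\end{lemma}

\begin{proof}
The set $R\cap\varepsilon\ZZ^r$ is a product of chains. Partition it into $N_\varepsilon$ saturated chains, where $N_\varepsilon$ is the number of its points with coordinate sum $0$. Let $\omega$ be the modulus of continuity of $\rho$. For consecutive points $z$ and $z+\varepsilon e_j$ of a chain $C$ we have $\varphi(z+\varepsilon e_j)-\varphi(z)\ge\varepsilon(\rho(z)-\omega(\varepsilon))$. Summing along $C$ gives
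\[
\varepsilon\sum_{z\in C}\rho(z)\le1+\varepsilon\max\rho+\varepsilon\,\omega(\varepsilon)|C|.
\]
Multiply by $\varepsilon^{r-1}$ and sum over the chains. As $\varepsilon\to0$, the left side tends to $\int_R\rho$. The right side is $\varepsilon^{r-1}N_\varepsilon+o(1)$, which tends to $[R,z_1+\dots+z_r]$.
\end{proof}

Condition~\eqref{eq:admissible} gives no control of $\rho$ along a single axis, so Lemma~\ref{lem:sperner} cannot be applied to the cube itself. Instead we sort the coordinates and move central blocks of them together.

\begin{lemma}\label{lem:cube}
For every $L>0$ we have $u(L,\dots,L)\le c_kL^{k-1}$.
\end{lemma}

\begin{proof}
Let $(\varphi,\rho)$ be admissible. Convolving both functions with the same smooth probability density of small support preserves~\eqref{eq:admissible} and changes the integral of $\rho$ over the cube arbitrarily little. So we may assume that both are smooth and that~\eqref{eq:admissible} holds everywhere. The cube is the union of the $k!$ images of the simplex
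\[
\Delta=\{x\mid0\le x_1\le\dots\le x_k\le L\}
\]
under permutations of coordinates. It is therefore enough to prove $\int_\Delta\rho\le c_kL^{k-1}/k!$ for all such pairs.

Put $x_0=0$, $x_{k+1}=L$, and $p_i=x_{i+1}-x_i$ for $0\le i\le k$. These gaps sum to $L$, and $\Delta$ is the set where all of them are nonnegative. Let $r=\lfloor k/2\rfloor$. For $1\le j\le r$ define
\[
B_j=\{j,\dots,k+1-j\},\qquad v_j=\frac1{|B_j|-1}\sum_{i\in B_j}e_i,\qquad z_j=\frac{|B_j|-1}2\,(p_{j-1}-p_{k+1-j}).
\]
Here $|B_j|\ge2$. By~\eqref{eq:admissible}, the derivative of $\varphi$ along each $v_j$ is at least $\rho$.

Adding $v_j$ to $x$ raises $p_{j-1}$ by $1/(|B_j|-1)$, lowers $p_{k+1-j}$ by the same amount, and changes no other gap. The $r$ pairs of gaps are disjoint, so this raises $z_j$ by $1$ and fixes the other $z_{j'}$. Hence $z_1,\dots,z_r$ are coordinates on every affine plane parallel to $v_1,\dots,v_r$. If such a plane meets the interior of $\Delta$, its intersection with $\Delta$ is the box
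\[
|z_j|\le\frac{|B_j|-1}2\,(p_{j-1}+p_{k+1-j}),\qquad1\le j\le r,
\]
where the right sides are positive and constant on the plane. Lemma~\ref{lem:sperner} applies to each of these boxes. Integrating over the planes, by Fubini's theorem and Fatou's lemma, we get
\begin{equation}\label{eq:density}
\int_\Delta\rho\le[\Delta,\gamma],\qquad\text{where }\gamma=z_1+\dots+z_r.
\end{equation}

It remains to compute the right side. Put $\lambda=(k-1)/2$. In $\gamma$, the gap $p_{j-1}$ has coefficient $\lambda-j+1$ and the gap $p_{k+1-j}$ has the opposite coefficient. The unpaired gaps, one for even $k$ and two for odd $k$, have coefficient $0$. In both cases the list of the $k+1$ coefficients is a rearrangement of
\[
\lambda,\ \lambda-1,\ \dots,\ -\lambda,\ 0.
\]
A permutation of the gaps is an affine bijection of $\Delta$ onto itself, so it preserves volume. Thus $[\Delta,\gamma]=[\Delta,\gamma']$, where
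\[
\gamma'=\sum_{i=0}^{k-1}(\lambda-i)p_i=x_1+\dots+x_{k-1}-\lambda x_k.
\]
For $x_k=t$, the point $(x_1,\dots,x_{k-1})$ ranges over one of the $(k-1)!$ simplices that make up $[0,t]^{k-1}$, and $\gamma'$ is symmetric in these coordinates. By dominated convergence,
\[
[\Delta,\gamma']=\frac1{(k-1)!}\int_0^L\sigma_{k-1}t^{k-2}\,dt=\frac{c_kL^{k-1}}{k!}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By Proposition~\ref{prop:grid} and Eq.~\eqref{eq:boundary}, $T_k(m)\le|\partial W|$ for an up-set $W$ of a grid whose sides have mean $\mu$. Lemmas~\ref{lem:smooth}, \ref{lem:fold} and~\ref{lem:cube} give
\[
|\partial W|\le\Bigl(\frac b{b-1}\Bigr)^kc_k(\mu+b)^{k-1}.
\]
For $b=\lceil\sqrt\mu\,\rceil$ this is $c_k(m/k)^{k-1}+O(m^{k-3/2})$.
\end{proof}

Since $\sigma_3=3/4$, we have $c_4=1$. With Proposition~\ref{prop:grid} this settles the case of the running example.

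\begin{corollary}
Among interval pattern structures with two components and size at most $m$, the largest size after a threshold projection is $m^3/64+O(m^{5/2})$.
\end{corollary}

\begin{example}\label{ex:median}
For odd $k$ the proof also yields an explicit extremal constraint. On $\Delta$, the function $\gamma$ in Eq.~\eqref{eq:density} equals $\sum_ix_i-\med(x)-\lambda L$, where $\med(x)$ is the median coordinate. Let us consider the up-set
\[
W=\Bigl\{x\in\{0,\dots,L\}^k\Bigm|\sum_ix_i-\med(x)\ge\lambda L\Bigr\}.
\]
Suppose that $x$ has distinct coordinates and satisfies the constraint with equality. Lowering by $1$ any coordinate other than the median keeps the median and violates the constraint, so $x\in\partial W$. The number of such points is $k!\,[\Delta,\gamma]+O(L^{k-2})=c_kL^{k-1}+O(L^{k-2})$. For $k=3$ the constraint reads $\min(x)+\max(x)\ge L$.
\end{example}

\section{Growth under Arbitrary O-Projections}\label{sect:general}

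\textit{Can other o-projections be much worse than threshold projections?} Both bounds of this section come from the following observation. If a line meets $K$, we call the lowest point of $K$ on it the \emph{first point} of the line.

\begin{lemma}\label{lem:lines}
Let $K$ be a join-closed subset of a grid $Q$, and let $x\in J(K)$ or $x\in Q\setminus K$. Then there is at most one direction $i$ such that $x-te_i\in K$ for some $t>0$.
\end{lemma}

\begin{proof}
Two such points in different directions would have join $x$.
\end{proof}

\subsection{Small Width}

For rectangles the next argument is a well-known count of first points in rows and columns. Related bounds are given in~\cite[Theorem~1.5(ii)]{GNPV} for a forbidden subposet and in~\cite[Theorem~1.5]{EMPR} for weak antichains.

\begin{proposition}\label{prop:lines}
For all $m\ge k\ge2$ we have $F_k(m)\le\frac k{k-1}(\mu^{k-1}-1)$.
\end{proposition}

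\begin{proof}
Let $K$ be given by Proposition~\ref{prop:grid}. By Lemma~\ref{lem:lines}, every element of $J(K)$ is the first point of at least $k-1$ lines. The point $0$ is the first point of $k$ lines. The number of lines is $\sum_i\prod_{l\ne i}n_l$, which is at most $k\mu^{k-1}$ by Maclaurin's inequality. Hence $(k-1)|J(K)|+k\le k\mu^{k-1}$.
\end{proof}

For $k=2$ the bound is $m$. Thus no o-projection enlarges the representation context of an interval pattern structure with one component. For $k=m=3$ the bound is $9/2$, so the growth from three attributes to four in~\cite[Example~4]{BKN} is the largest possible. Since $\sigma_2=1$, Theorem~\ref{thm:main} also gives $F_3(m)=m^2/6+O(m^{3/2})$.

\subsection{Large Width}

For large $k$, Proposition~\ref{prop:lines} exceeds Theorem~\ref{thm:main} by a factor of order $\sqrt k$. We remove this factor by weighting the first points. The weights are normalized Stein kernels of discrete uniform distributions, a standard tool in normal approximation.

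We need two facts about a sum $S$ of independent random variables $X_1,\dots,X_n$.
\begin{itemize}
\item Suppose that $\EE X_i=0$, $|X_i|\le\eta$, and $S$ has variance $s^2>0$. Let $Z$ be standard normal. Then for every $1$-Lipschitz function $f$, by the mean central limit theorem~\cite{Gol},
\begin{equation}\label{eq:clt}
|\EE f(S)-\EE f(sZ)|\le s^{-2}\sum_i\EE|X_i|^3\le\eta.
\end{equation}
\item Suppose that $0\le X_i\le2$ and $t>0$. Then $S\le\EE S-t$ has probability at most $e^{-t^2/(2n)}$, by Hoeffding's inequality~\cite{Hoe}.
\end{itemize}

\begin{theorem}\label{thm:large}
Let $H_k(m)=\mu^k\sqrt{6/(\pi k(\mu^2-1))}$. As $k\to\infty$, the following hold:
\begin{enumerate}
\item $F_k(m)\le(1+O(k^{-1/3}))H_k(m)$, uniformly over all $m\ge k$;
\item $T_k(m)\ge(1-o(1))H_k(m)$, uniformly over all positive multiples $m$ of $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. All implied constants in this proof are absolute. Let $K\subseteq Q$ be given by Proposition~\ref{prop:grid}. Put $\varepsilon=k^{-1/3}$, $V=\prod_in_i$ and $V_i=V/n_i$. The inequality of arithmetic and geometric means gives $V\le\mu^k$ and $V_i\le e\mu^{k-1}$. Note also that $\mu\ge2$ and $H_k(m)\ge\mu^{k-1}/\sqrt k$. Define
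\[
w_i(t)=\frac{6t(n_i-t)}{n_i^2-1},\qquad\xi_i(t)=w_i(t)-w_i(t+1)=\frac{6(2t+1-n_i)}{n_i^2-1}.
\]
For a uniformly random $x\in Q$, the variable $w_i(x_i)$ lies in $[0,2]$ and has mean $1$. The variable $\xi_i(x_i)$ has mean $0$, variance $12/(n_i^2-1)$, and absolute value at most $\eta=6/\min_ln_l$. Let $S=\sum_i\xi_i(x_i)$ and let $s^2$ be its variance.

Call $x$ \emph{light} if $\sum_iw_i(x_i)<(1-\varepsilon)k$, and \emph{heavy} otherwise. Every element of $J(K)$ is the first point of its line in direction $1$ or in direction $2$. A line in direction $i$ through a light point satisfies $\sum_{l\ne i}w_l(x_l)<(1-\varepsilon)k$. By Hoeffding's inequality, the number of light elements of $J(K)$ is at most
\[
(V_1+V_2)\,e^{-(\varepsilon k-1)^2/(2k)}=O(\varepsilon)H_k(m).
\]

To count the heavy elements, give a line in direction $i$ with first point $x$ the weight $w_i(x_i)=\sum_{t=x_i}^{n_i-1}\xi_i(t)$. Lines missing $K$ get weight $0$. The total weight is
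\[
\Sigma=\sum_{x\in Q}\ \sum_{i\in I(x)}\xi_i(x_i),\qquad I(x)=\{i\mid x-te_i\in K\text{ for some }t\ge0\}.
\]
If $x\in K$, then $I(x)$ contains all directions. If $x\notin K$, then $|I(x)|\le1$ by Lemma~\ref{lem:lines}. Using Eq.~\eqref{eq:clt} we obtain
\[
\Sigma\le V\bigl(\EE\max(S,0)+\eta\bigr)\le\frac{Vs}{\sqrt{2\pi}}+2V\eta\le\frac{Vs}{\sqrt{2\pi}}+12e\mu^{k-1}.
\]
By Lemma~\ref{lem:lines} again, a heavy element of $J(K)$ is the first point of lines of total weight at least $(1-\varepsilon)k-2$. Therefore
\begin{equation}\label{eq:heavy}
|J(K)|\le(1+O(\varepsilon))\frac{Vs}{k\sqrt{2\pi}}+O(\varepsilon)H_k(m).
\end{equation}

It remains to bound $V^2s^2=12\sum_iV^2/(n_i^2-1)$. If $n_i\ge(1-\varepsilon)\mu$, then $n_i^2-1\ge(1-3\varepsilon)(\mu^2-1)$. For such $i$ we get $V^2/(n_i^2-1)\le(1+O(\varepsilon))\mu^{2k}/(\mu^2-1)$.

Suppose that $j$ indices have $n_i<(1-\varepsilon)\mu$. We have $a\le e^{a-1}$ for all $a>0$, and $a\le e^{a-1-\varepsilon^2/2}$ for $0<a\le1-\varepsilon$. Apply this to the numbers $n_l/\mu$ with $l\ne i$, whose sum is at most $k$. For each of the $j$ indices it gives $V_i\le\mu^{k-1}e^{1-(j-1)\varepsilon^2/2}$. Since $V^2/(n_i^2-1)\le\frac43V_i^2$, these indices together contribute
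\[
O\bigl(je^{-j\varepsilon^2}\bigr)\mu^{2k-2}=O(\varepsilon^{-2})\mu^{2k-2}=O(\varepsilon k)\mu^{2k-2}.
\]
Hence $V^2s^2\le(1+O(\varepsilon))\,12k\mu^{2k}/(\mu^2-1)$. Substituting into Eq.~\eqref{eq:heavy} proves the first statement.

2. Now $\mu$ is an integer. The coordinate sum of a uniformly random point of $\{0,\dots,\mu-1\}^k$ has standard deviation $s=\sqrt{k(\mu^2-1)/12}\ge\sqrt k/2$. Each centered coordinate has absolute value at most $s\sqrt{3/k}$. By Eq.~\eqref{eq:clt}, the standardized sum converges in distribution to $Z$, uniformly in $\mu$.

For fixed $\theta>0$, at most $2\theta s+1$ layers lie within $\theta s$ of the mean. One of them has at least $(\Pr(|Z|\le\theta)-o(1))\mu^k/(2\theta s+1)$ points. Since $\theta$ is arbitrary, the largest layer has at least
\[
(1-o(1))\frac{\mu^k}{s\sqrt{2\pi}}=(1-o(1))H_k(m)
\]
points. All of them lie in $\partial W$ for the up-set $W$ generated by this layer. Proposition~\ref{prop:grid} completes the proof.
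\end{proof}

For $m=k$, Theorem~\ref{thm:large} gives the known main term $\binom m{\lfloor m/2\rfloor}$, and in that case~\cite{Rod} is more precise. For $k=2q$, the up-set in the second part corresponds under $\beta$ to a bound on the aggregated size. Thus, when the number of components tends to infinity and $k$ divides $m$, the constraint of~\cite[Example~2]{BKN} with a suitable threshold is asymptotically the worst of all o-projections.

\begin{corollary}\label{cor:ratio}
Let $R_k=\limsup_{m\to\infty}F_k(m)/T_k(m)$. Then $1\le R_k\le1/\sigma_{k-1}$ for all $k\ge2$. In particular, $R_2=R_3=1$. Moreover, $R_k\to1$ as $k\to\infty$.
\end{corollary}

\begin{proof}
The inequalities follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:lines}. Let $m'$ be the least multiple of $k$ with $m'\ge m$. Then $F_k(m)\le F_k(m')$, and $T_k(m)/T_k(m')\to1$ as $m\to\infty$ by Theorem~\ref{thm:main}. Hence $R_k$ is at most the supremum of $F_k/T_k$ over the multiples of $k$. This supremum tends to $1$ by Theorem~\ref{thm:large}.
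\end{proof}

\begin{example}\label{ex:cone}
The constant $c_k$ is also reached by an o-projection of a different shape. For $1\le t\le L$ and $1\le i\le k$, take the points with $x_i=t$ whose other coordinates lie in $\{0,\dots,t-1\}$ and sum to $\lfloor(k-1)(t-1)/2\rfloor$. Let $X$ be the set of all these points. Suppose that $x$ was taken for the pair $(t,i)$, and that $y\in X$ satisfies $y\le x$ and $y_i=t$. Then $y$ was taken for the same pair, so $y=x$. Hence no point of $X$ is a join of other points of $X$, and $X=J(K)$ for the join-closed set $K$ that it generates. Summing over $t$ gives $|X|=c_kL^{k-1}+O(L^{k-2})$.
\end{example}

\section{Conclusion}

In this paper we have measured how much an o-projection can enlarge a representation context in terms of its size $m$ and its width $k$. There is no growth at width two, and at every fixed width $k\ge2$ the worst case has order $m^{k-1}$. For threshold projections we have found the exact leading constant, which is $\frac k{k-1}\sigma_{k-1}$ in units of $(m/k)^{k-1}$.

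For arbitrary o-projections the answer is not complete. They are asymptotically no worse than threshold projections for $k\le3$ and as $k\to\infty$, but a gap remains for every fixed $k\ge4$. For two intervals we only know that
\[
(1+o(1))\frac{m^3}{64}\le F_4(m)\le(1+o(1))\frac{m^3}{48}.
\]

A natural direction for future work is to close this gap. Corollary~\ref{cor:ratio} and the agreement between Examples~\ref{ex:median} and~\ref{ex:cone} lead us to conjecture that $R_k=1$ for all $k$. In the Boolean case, Rodaro~\cite{Rod} passes from join-closed sets to up-sets by Reimer's rising operator. An operation on grids that makes this passage and loses only $o(m^{k-1})$ irreducible elements would, together with Theorem~\ref{thm:main}, prove the conjecture.

\end{document}
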